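\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\tl}{\theta_\text{l}}
\newcommand{\tr}{\theta_\text{r}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\aCC}{\hat\alpha_\text{CC}}
\newcommand{\aAC}{\hat\alpha_\text{AC}}
\newcommand{\aCS}{\hat\alpha_\text{CS}}

\title{A Short Derivation of the Bias and Variance\\ of Continuous Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quantifiers estimate which fraction of an unlabeled data set belongs to a given class. Continuous Sweep, due to Kloos, Karch, Meertens, Scholtus and de Rooij, does so by averaging Adjusted Count estimates over an interval of thresholds. Their main result states that, for known class distributions, this quantifier is unbiased and its variance is an explicit double integral. We give a simpler proof, based on two observations: 1) Continuous Sweep is the sample mean of a single nondecreasing function of the scores; 2) a squared increment of this function is an integral over a triangle, and evaluating it at two independent scores yields the variance formula. No covariance between thresholds is computed. The proof is self-contained, holds for arbitrary score distributions, and shows which tail convention the formula requires.
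\end{abstract}

\section{Introduction}

In quantification learning, the object of interest is the proportion of positives in a test set, called the prevalence \cite{gonzalez2017}. Counting the positive predictions of a classifier is a poor way to estimate it. Suppose, for example, that a screening test detects $90\%$ of the ill and wrongly flags $5\%$ of the healthy. If $4\%$ of a population is ill, we expect $8.4\%$ to be flagged, however many people are tested.

Adjusted Count removes this bias by means of the true and false positive rates, but its variance depends on the threshold of the classifier. Forman \cite{forman2008} therefore proposed Median Sweep, which combines many thresholds and did well in the comparison of Schumacher et al.\ \cite{schumacher2025}. To obtain a version that can be analyzed, Kloos et al.\ \cite{kloos2023} replaced the median by an average over an interval. They proved that the resulting quantifier, Continuous Sweep, is unbiased when the class distributions are known, and they derived its exact variance \cite[Theorems 1 and 2]{kloos2023}. The variance formula is the criterion by which they select the interval.

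Their derivation, the only one we know of, treats Continuous Sweep as an average over thresholds. The terms of that average are dependent, and most of the proof is spent on their covariances. In this paper, we treat it as an average over observations, whose terms are independent. What is left is a calculation for a single score, which takes two displayed identities. The devices that we use are classical, and our contribution is the shorter route to the theorem.

Section~\ref{sec:prev} fixes the notation and reviews earlier work. Section~\ref{sec:cs} contains the proof. Section~\ref{sec:example} checks the result in a case that can be solved by hand, and Section~\ref{sec:discussion} compares the two derivations.

\section{Previous Work on Adjusted Count and Continuous Sweep} \label{sec:prev}

We first state the sampling model and the quantifiers, and then describe the work that is closest to our proof.

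The test set consists of $n = n_\text{test}$ independent real-valued discriminant scores $S_1, \dots, S_n$. As in \cite{kloos2023}, the class sizes are fixed: $n\alpha$ scores are distributed as a positive score $S^+$, and the other $n(1-\alpha)$ as a negative score $S^-$. Write
\begin{equation*}
    F^\pm(\theta) = P(S^\pm < \theta), \qquad \Delta(\theta) = F^-(\theta) - F^+(\theta).
\end{equation*}
We assume neither a parametric form nor continuity. A score is classified as positive if it is at least $\theta$. The true and false positive rates are thus $1 - F^+(\theta)$ and $1 - F^-(\theta)$, and $\Delta(\theta)$ is their difference. With known rates, \emph{Classify and Count} and \emph{Adjusted Count} \cite{forman2008} are
\begin{equation} \label{eq:ac}
    \aCC(\theta) = \frac{1}{n} \sum_{i=1}^n \ind{S_i \geq \theta}, \qquad
    \aAC(\theta) = \frac{\aCC(\theta) - (1 - F^-(\theta))}{\Delta(\theta)}.
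\end{equation}

\emph{Continuous Sweep} \cite{kloos2023} uses a cutoff $p^\Delta > 0$ and finite decision boundaries $\tl < \tr$, which do not depend on the test set and satisfy
\begin{equation} \label{eq:cutoff}
    \Delta(\theta) \geq p^\Delta \qquad \text{for all } \theta \in [\tl, \tr].
\end{equation}
In \cite{kloos2023} the boundaries are the two solutions of $\Delta(\theta) = p^\Delta$, but we need only Eq.~\eqref{eq:cutoff}. With $L = \tr - \tl$, the quantifier is
\begin{equation} \label{eq:cs}
    \aCS = \frac{1}{L} \int_{\tl}^{\tr} \aAC(\theta) \, d\theta.
\end{equation}
To find its variance, Kloos et al.\ write the second moment as a double integral and use unbiasedness to turn the integrand into the covariance of two Adjusted Counts. They reduce this to the covariance of two Classify and Count estimates, expand the latter over pairs of observations, and evaluate the remaining covariances of indicators.

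Our proof draws on two other lines of work. First, quantifiers based on the mean of a transformed score were proposed by Bella et al.\ \cite{bella2010} and studied in general, as \emph{ratio estimators}, by Vaz et al.\ \cite{vaz2019}. Eq.~\eqref{eq:mean} below identifies Continuous Sweep as a ratio estimator with known class means. The link between threshold averages and monotone transformations of scores also appears in classifier evaluation; see, for instance, \cite{baranovski2026}.

Second, writing a variance as a double integral of distribution functions goes back to Hoeffding \cite{hoeffding1940}; see \cite[Lemma 2.1]{saumard2017} for the version with transformed variables. Proving such identities with an independent copy is a device found in Lehmann \cite{lehmann1966}. We use its one-sided form, as do Ernst et al.\ \cite[Lemmas 2.2 and 2.3]{ernst2019}. None of these results is assumed below.

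\section{Continuous Sweep as a Sample Mean} \label{sec:cs}

We rewrite the quantifier in Section~\ref{subsec:mean} and prove the two theorems in Section~\ref{subsec:proofs}. Sections~\ref{subsec:tails} and~\ref{subsec:estimated} contain remarks that the proofs do not depend on.

\subsection{Constructing the quantifier from single observations} \label{subsec:mean}

The numerator of $\aAC(\theta)$ in Eq.~\eqref{eq:ac} is the average of $F^-(\theta) - \ind{S_i < \theta}$ over $i$. Taking this finite average out of the integral in Eq.~\eqref{eq:cs} gives
\begin{equation} \label{eq:mean}
    \aCS = \frac{1}{n} \sum_{i=1}^n g(S_i), \qquad \text{where} \quad
    g(s) = \frac{1}{L} \int_{\tl}^{\tr} \frac{F^-(\theta) - \ind{s < \theta}}{\Delta(\theta)} \, d\theta.
\end{equation}
In words, $g(s)$ is Continuous Sweep applied to a test set that contains only the score $s$. By Eq.~\eqref{eq:cutoff}, the integrand is at most $1/p^\Delta$ in absolute value and is nondecreasing in $s$. Hence $g$ is bounded and nondecreasing.

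\subsection{The bias and variance} \label{subsec:proofs}

Both theorems are stated under the assumptions of Section~\ref{sec:prev}, so $F^+$ and $F^-$ are known.

\begin{theorem} \label{thm:bias}
    Continuous Sweep is unbiased: $E[\aCS] = \alpha$.
\end{theorem}

\begin{proof}
    The bounded integrand in Eq.~\eqref{eq:mean} has expectation $1$ at $s = S^+$ and $0$ at $s = S^-$. By Fubini's theorem, $E[g(S^+)] = 1$ and $E[g(S^-)] = 0$. Exactly $n\alpha$ of the $n$ scores belong to the positive class.
\end{proof}

The next result, the main theorem of \cite{kloos2023}, therefore also gives the mean squared error.

\begin{theorem} \label{thm:var}
    Continuous Sweep has variance
    \begin{equation} \label{eq:var}
        V[\aCS] = \frac{2}{n(\tr - \tl)^2} \int_{\tl}^{\tr} \! \int_{y}^{\tr}
        \frac{\alpha F^+(y)(1 - F^+(x)) + (1-\alpha) F^-(y)(1 - F^-(x))}
        {(F^+(x) - F^-(x))(F^+(y) - F^-(y))} \, dx \, dy.
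    \end{equation}
\end{theorem}

\begin{proof}
    Write $u_+ = \max(u, 0)$. For real $s$ and $t$, Eq.~\eqref{eq:mean} shows that $(g(t) - g(s))_+$ is the integral of $\ind{s < \theta \leq t}/(L\Delta(\theta))$ over $[\tl, \tr]$; both are zero if $t \leq s$. The square of an integral is twice the corresponding double integral over the triangle $y \leq x$. On that triangle, $x$ and $y$ both lie in $(s, t]$ exactly when $s < y$ and $t \geq x$. Thus
    \begin{equation} \label{eq:triangle}
        (g(t) - g(s))_+^2 = \frac{2}{L^2} \int_{\tl}^{\tr} \! \int_{y}^{\tr}
        \frac{\ind{s < y} \, \ind{t \geq x}}{\Delta(x)\Delta(y)} \, dx \, dy.
    \end{equation}
    Substitute two independent copies $S, T$ of $S^\pm$ for $s, t$, and take expectations. On the left, $g(T) - g(S)$ is symmetric about zero with second moment $2V[g(S^\pm)]$, and its positive part carries half of this. On the right, the two indicators are nonnegative and independent, so Tonelli's theorem gives
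    \begin{equation} \label{eq:single}
        V[g(S^\pm)] = \frac{2}{L^2} \int_{\tl}^{\tr} \! \int_{y}^{\tr}
        \frac{F^\pm(y)(1 - F^\pm(x))}{\Delta(x)\Delta(y)} \, dx \, dy.
    \end{equation}
    The terms in Eq.~\eqref{eq:mean} are independent, so $V[\aCS] = \bigl(\alpha V[g(S^+)] + (1-\alpha) V[g(S^-)]\bigr)/n$, which is Eq.~\eqref{eq:var}.
\end{proof}

\subsection{Lower and upper tails} \label{subsec:tails}

Eq.~\eqref{eq:var} is the formula printed in \cite{kloos2023}. That paper describes its distribution functions as lower tails, as we do, but it also uses the symbols $F^\pm$ for the true and false positive rates, which are the upper tails $R^\pm = 1 - F^\pm$. The distinction does not affect the denominator of Eq.~\eqref{eq:var}, but it does affect the numerator, because
\begin{equation*}
    F^\pm(y)(1 - F^\pm(x)) = R^\pm(x)(1 - R^\pm(y)).
\end{equation*}
So Theorem~\ref{thm:var} also holds in terms of the rates, provided that $x$ and $y$ are exchanged in the numerator. Without the exchange, each product is too large by $F^\pm(x) - F^\pm(y)$. For normally distributed scores, this excess is strictly positive whenever $y < x$.

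\subsection{Estimated class distributions} \label{subsec:estimated}

The proof of Theorem~\ref{thm:var} does not use Theorem~\ref{thm:bias}, nor any relation between $\Delta$ and the distribution of the scores. It therefore covers fitted distributions too, including misspecified ones.

Let the quantifier be built from estimates $\hat F^\pm$ and boundaries that depend only on a training set $D_\text{train}$, with $\hat\Delta = \hat F^- - \hat F^+$ satisfying Eq.~\eqref{eq:cutoff}. Suppose that, given $D_\text{train}$, the test scores follow the model of Section~\ref{sec:prev}. Then Eq.~\eqref{eq:mean} holds with $\hat F^-$ and $\hat\Delta$ in place of $F^-$ and $\Delta$. Taking its conditional expectation and subtracting $\alpha$ gives
\begin{equation*}
    E[\aCS \mid D_\text{train}] - \alpha = \frac{1}{L} \int_{\tl}^{\tr}
    \frac{\alpha (\hat F^+(\theta) - F^+(\theta)) + (1-\alpha)(\hat F^-(\theta) - F^-(\theta))}{\hat\Delta(\theta)} \, d\theta.
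\end{equation*}
By the proof of Theorem~\ref{thm:var}, the conditional variance is Eq.~\eqref{eq:var} with $\hat\Delta(x)\hat\Delta(y)$ as the denominator of the integrand and the true $F^\pm$ in its numerator.

\section{Worked Example} \label{sec:example}

\subsubsection*{Outline and design}
As a check, we compute the variance in two ways. Let $S^-$ be uniform on $[-1, 1]$, let $S^+$ be uniform on $[0, 2]$, and take $p^\Delta = \frac12$ and $[\tl, \tr] = [0, 1]$. On this interval, $F^+(\theta) = \theta/2$, $F^-(\theta) = (1+\theta)/2$ and $\Delta(\theta) = \frac12$. Hence $g(s) = 2c(s) - \frac12$, where $c(s) = \min(1, \max(0, s))$.

\subsubsection*{Results}
The variable $c(S^+)$ equals $1$ with probability $\frac12$ and is otherwise uniform on $[0,1]$. Its first two moments are $\frac34$ and $\frac23$, so $g(S^+)$ has mean $1$ and variance $\frac{5}{12}$. By symmetry, $g(S^-)$ has mean $0$ and the same variance. Thus $V[\aCS] = 5/(12n)$. In agreement with this, Eq.~\eqref{eq:var} gives
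\begin{equation*}
    \frac{2}{n} \int_0^1 \! \int_y^1 \bigl[ \alpha y (2 - x) + (1-\alpha)(1+y)(1-x) \bigr] \, dx \, dy
    = \frac{2}{n} \cdot \frac{5}{24}.
\end{equation*}
Inserting the rates without exchanging $x$ and $y$ would give $13/(12n)$ instead.

\section{Discussion} \label{sec:discussion}

We derived the bias and variance of Continuous Sweep for every test set size, every prevalence, and all class distributions that satisfy Eq.~\eqref{eq:cutoff}. Compared with \cite{kloos2023}, the variance proof no longer needs the mean of the quantifier, the covariances between thresholds, or the expansion over pairs of test observations. The factor $2$, the triangular domain and the product in the numerator all come from the deterministic identity \eqref{eq:triangle}. That identity also explains the numerator: $F^\pm(y)(1 - F^\pm(x))$ is the probability that, of two independent scores from one class, the first fails both thresholds and the second passes both.

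Eq.~\eqref{eq:single} is a special case of Hoeffding's identity, and it is easier to prove than the general case. The usual argument multiplies out two differences of indicators and collects joint and marginal probabilities. Here, $g$ is monotone and only its positive increments are kept, which leaves a single product of independent indicators.

Two limitations remain. First, the expressions in Section~\ref{subsec:estimated} are conditional on the training set. The unconditional mean squared error also depends on the sampling distribution of the fitted curves and boundaries. Second, Eq.~\eqref{eq:mean} relies on the linearity of the mean, so the argument does not extend to Median Sweep.

\begin{thebibliography}{99}

\bibitem{gonzalez2017}
Gonz\'alez, P., Casta\~no, A., Chawla, N.V., del Coz, J.J.: A Review on Quantification Learning. ACM Computing Surveys \textbf{50}(5), Article 74 (2017)

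\bibitem{forman2008}
Forman, G.: Quantifying Counts and Costs via Classification. Data Mining and Knowledge Discovery \textbf{17}(2), 164--206 (2008)

\bibitem{schumacher2025}
Schumacher, T., Strohmaier, M., Lemmerich, F.: A Comparative Evaluation of Quantification Methods. Journal of Machine Learning Research \textbf{26}, 1--54 (2025)

\bibitem{kloos2023}
Kloos, K., Karch, J.D., Meertens, Q.A., Scholtus, S., de Rooij, M.: Continuous Sweep for Binary Quantification Learning. arXiv:2308.08387 (2023)

\bibitem{bella2010}
Bella, A., Ferri, C., Hern\'andez-Orallo, J., Ram\'irez-Quintana, M.J.: Quantification via Probability Estimators. In: 2010 IEEE International Conference on Data Mining, pp.\ 737--742 (2010)

\bibitem{vaz2019}
Vaz, A.F., Izbicki, R., Stern, R.B.: Quantification Under Prior Probability Shift: the Ratio Estimator and its Extensions. Journal of Machine Learning Research \textbf{20} (2019). arXiv:1807.03929

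\bibitem{baranovski2026}
Baranovski, Y.: One Curve, Different Weights: AUC, the Brier Score, Decision-Weighted AUC, and the Policy Youden Index. arXiv:2611.14465 (2026)

\bibitem{hoeffding1940}
Hoeffding, W.: Ma{\ss}stabinvariante Korrelationstheorie. Schriften des Mathematischen Instituts und des Instituts f\"ur Angewandte Mathematik der Universit\"at Berlin \textbf{5} (1940)

\bibitem{saumard2017}
Saumard, A., Wellner, J.A.: On the Isoperimetric Constant, Covariance Inequalities and $L_p$-Poincar\'e Inequalities in Dimension One. arXiv:1711.00668 (2017)

\bibitem{lehmann1966}
Lehmann, E.L.: Some Concepts of Dependence. Annals of Mathematical Statistics \textbf{37}(5), 1137--1153 (1966)

\bibitem{ernst2019}
Ernst, M., Reinert, G., Swan, Y.: On Infinite Covariance Expansions. arXiv:1906.08376 (2019)

\end{thebibliography}

\end{document}
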